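# How Far Can Two Representations Disagree? A Product Law for the Floor of Ordinal Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Triplet and Quadruplet Similarity Indices (TSI, QSI) count the distance comparisons on which two representations agree. We ask how much dimension it takes to disagree on nearly all of them. The answer is governed by the *product* of the two dimensions. For large datasets represented in $\mathbb R^p$ and $\mathbb R^q$, the smallest possible QSI is $1/(pq)$ up to polylogarithmic factors. Up to the same factors, $pq$ is the largest number of points whose distances can be ranked in exactly opposite orders. For centered representations with nearly equal norms, both indices have floor $\Theta(1/(pq))$, and TSI always has a floor inverse polynomial in the dimensions. We also disprove the conjecture that the minimum score approaches the independence baseline $1/2$.

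## 1 Introduction

Interpreting a similarity score requires knowing its range. Soares et al. (2026) introduced TSI and QSI and showed that independent representations without ties score $1/2$ in expectation. Their computer search on the real line shows that a score of zero is impossible from five points on for TSI, and from six for QSI. They conjecture that geometry pulls the minimum toward $1/2$ as the dataset grows.

Learned representations have many dimensions, which raises a different question: **how much dimension does it take for two representations to be opposites?** Any ranking of the distances among about $d$ points can be realized in $\mathbb R^d$, which suggests that $d$ dimensions can reverse about $d$ points. On the other hand, $\mathbb R^d$ holds exponentially many nearly equidistant points. We show that the answer is quadratic. Our contributions are:

- **Exact Reversal (Section 4.1):** We reverse every comparison on at least $pq/25$ points. This gives scores $O(1/(pq))$ at every dataset size.
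- **A Matching Floor for QSI (Section 4.2):** No pair of representations does better by more than a polylogarithmic factor.
- **Floors for TSI (Section 4.3):** We obtain the exact order for round representations, and a polynomial bound in general.
- **A Counterexample on the Line (Section 5):** Both scores can tend to $1/3$ in dimension one.

## 2 Related Work

**Realizing Distance Orders.** Every strict order on the distances among $N$ points is realizable in $\mathbb R^{N-2}$ (Almendra-Hernández & Martínez-Sandoval, 2021), and almost every order needs linear dimension (Bilu & Linial, 2005). The first result yields reversal on $\max(p,q)+2$ points. Our construction applies the Gram perturbation used in this literature to circles in orthogonal subspaces, as in Lenz's configurations (see Swanepoel, 2007).

**Dimension and Agreement.** Tabaghi et al. (2020) bound the dimension of one space from its distance order. Arvanitakis et al. (2026) show that too small a dimension holds accuracy on certain prescribed comparisons near $1/2$. In our problem both orders are free, and the goal is disagreement. We know of no earlier bounds on this minimum beyond the line. Our lower bounds start from the positivity that underlies HSIC (Gretton et al., 2005) and the standard trace bound on rank (see Alon, 2009).

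## 3 Background & Notation

Let $X=(x_a)_{a\le N}$ in $\mathbb R^p$ and $Y=(y_a)_{a\le N}$ in $\mathbb R^q$ each consist of distinct points, with $N\ge4$. Tied distances are allowed. Write
$$A_{ab}=\|x_a-x_b\|^2,\qquad B_{ab}=\|y_a-y_b\|^2 .$$
QSI is the fraction of quadruplets of distinct indices for which $A_{ab}-A_{a'b'}$ and $B_{ab}-B_{a'b'}$ have the same sign. TSI is defined likewise on triplets, with $a'=a$.

The *floor* $\phi_S(p,q)$ of an index $S$ is the limit, as $N\to\infty$, of its minimum over $X,Y$. The limit exists because averaging over subsets shows that the minimum is nondecreasing in $N$.

We set $L=\log(3pq)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 The Floor of Ordinal Similarity

### 4.1 Exact Reversal

**Theorem 1 (Dimensions Multiply).** *There are representations of at least $pq/25$ points in $\mathbb R^p$ and $\mathbb R^q$ whose pairwise distances are in exactly opposite strict orders. For every $N$, there are representations without ties such that*
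$$\mathrm{TSI}\le\frac{75}{pq},\qquad \mathrm{QSI}\le\frac{150}{pq}.$$

The construction (Appendix A) indexes the data by a grid. One representation ranks pairs from the steepest to the flattest, and the other does the opposite. The first spends three dimensions per column, and the second three per row.

### 4.2 A Matching Floor for QSI

**Theorem 2 (Universal Lower Bound for QSI).** *For all $X$ and $Y$,*
$$\mathrm{QSI}(X,Y)\ge\frac{c}{pq\,L^{32}}-\frac6N .$$

Theorems 1 and 2 together answer our question.

**Corollary 1 (Product Law).** *Let $N^*(p,q)$ be the largest number of points admitting exactly opposite strict distance orders. Then*
$$\frac{c}{pq\,L^{32}}\le\phi_{\rm QSI}(p,q)\le\frac{150}{pq},\qquad \frac{pq}{25}\le N^*(p,q)\le C\,pq\,L^{32}.$$

In particular, $\phi_{\rm QSI}(d,d)=d^{-2+o(1)}$.

The difficulty in Theorem 2 comes from unequal norms. If the central points of $X$ are peripheral in $Y$, the two distance matrices can be almost perfectly anticorrelated. The proof (Appendix C) removes this effect by finding a thin spherical shell centered at its own mean. It then uses the distances in other shells to turn agreement inside that shell into global agreement.

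### 4.3 Floors for TSI

Call a representation *$\eta$-round* if, after centering at its mean and rescaling, all squared norms lie in $[1-\eta,1]$, where $0\le\eta<1$.

**Theorem 3 (Lower Bounds for TSI).**

1. *If $X$ and $Y$ are $\eta$-round, then TSI and QSI are both at least $\frac1{16pq}-\eta-\frac6N$.*
2. *For all $X$ and $Y$, $\mathrm{TSI}(X,Y)\ge c\,(pq)^{-9}-\frac3N$.*

The proof is in Appendix D. For $p,q\ge6$, the examples of Theorem 1 can be made $\eta$-round for any $\eta>0$ and arbitrarily large $N$. Part 1 is therefore sharp up to a constant when $0<\eta\le1/(32pq)$.

## 5 Illustrative Example

Take $x_i=(-3)^i$ and $y_i=(-3)^{-i}$. For $i<j$,
$$|x_i-x_j|\in3^{j}\left[\tfrac23,\tfrac43\right],\qquad |y_i-y_j|\in3^{-i}\left[\tfrac23,\tfrac43\right].$$
Of the three pairings of $i<j<k<l$, only the comparison of $il$ with $jk$ agrees. Thus $\mathrm{QSI}=1/3$ for every $N$.

In a triplet $i<j<k$, anchor $j$ always disagrees. Anchor $i$ agrees exactly when $i\equiv j\pmod 2$, and anchor $k$ exactly when $j\equiv k\pmod2$. Thus $\mathrm{TSI}\to1/3$. Neither minimum approaches $1/2$, even on the line.

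## 6 Conclusion

The value $1/2$ describes independence, and scores can fall far below it. For QSI, the true floor is the reciprocal of the product of the dimensions, up to logarithms. We have not optimized the logarithmic factor. For TSI with unrestricted norms, we prove that the floor is polynomial but do not determine its exponent.

# Appendix

Appendix A gives the construction and Appendix B collects tools. Appendices C and D prove Theorems 2 and 3.

## A Exact Reversal

**The grid.** Suppose $p,q\ge3$, and put $m=\lfloor p/3\rfloor$ and $n=\lfloor q/3\rfloor$, so that $mn\ge pq/25$. Choose generic angles $\varphi_1,\dots,\varphi_m,\theta_1,\dots,\theta_n\in(0,1)$. For distinct grid points $(i,j)$ and $(i',j')$, let
$$U=1-\cos(\theta_j-\theta_{j'}),\quad V=1-\cos(\varphi_i-\varphi_{i'}),\quad S=\sin(\theta_j-\theta_{j'})\sin(\varphi_i-\varphi_{i'}).$$
Fix $\delta\in(0,1)$, then a small $\sigma>0$, then a small $\tau>0$. We construct unit vectors with
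$$\langle x_{ij},x_{i'j'}\rangle=\begin{cases}1-\delta U\cos^2\varphi_i,&i=i',\\ \tau\,[\,U/V+\sigma V\cos\theta_j\cos\theta_{j'}+\sigma S\,],&i\ne i',\end{cases}$$
$$\langle y_{ij},y_{i'j'}\rangle=\begin{cases}1-\delta V\cos^2\theta_j,&j=j',\\ \tau\,[\,V/U+\sigma U\cos\varphi_i\cos\varphi_{i'}-\sigma S\,],&j\ne j'.\end{cases}$$

Set $r_i=\delta\cos^2\varphi_i$. Let $f_{ij}\in\mathbb R^{3m}$ equal $(\sqrt{1-r_i},\sqrt{r_i}\cos\theta_j,\sqrt{r_i}\sin\theta_j)$ in the $i$th block of three coordinates, and zero elsewhere.

For fixed $i\neq i'$, the first bracket is bilinear in $(1,\cos\theta_j,\sin\theta_j)$ and $(1,\cos\theta_{j'},\sin\theta_{j'})$. It is also symmetric in the two grid points. Hence it equals $f_{ij}^\top\Theta f_{i'j'}$ for a symmetric matrix $\Theta$ with zero diagonal blocks. For small $\tau$, take $x_{ij}=(I+\tau\Theta)^{1/2}f_{ij}$. The vectors $y_{ij}\in\mathbb R^{3n}$ are built in the same way.

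From closest to farthest, $X$ ranks the pairs as follows:

1. pairs with $i=i'$, by increasing $U\cos^2\varphi_i$;
2. pairs with $i\ne i'$ and $j\ne j'$, by decreasing $U/V$;
3. pairs with $j=j'$, by decreasing $V\cos^2\theta_j$.

By genericity, the only ties in these keys are between the two diagonals of a grid rectangle. These have opposite nonzero values of $S$, and the positive one comes first. The formulas for $Y$ give exactly the reverse list.

**Small dimensions.** Suppose $p\le q$ and $p\le2$. Take for $X$ any $q\ge pq/2$ generic points on a line. Take $Y$ with Gram matrix $I+\tau A$. This reverses the order.

**Arbitrary $N$.** Start from $M\ge pq/25$ reversed points. Distribute $N$ indices among them as evenly as possible, and apply a small generic perturbation. A comparison can agree only if two of its indices share an original point. Each pair of distinct indices does so with probability at most $1/M$. Hence $\mathrm{TSI}\le3/M$ and $\mathrm{QSI}\le6/M$. ∎

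If $p,q\ge6$ and $M$ divides $N$, then as $\delta,\tau\to0$ each representation approaches an equally weighted set of at least two orthonormal vectors. It is therefore eventually $\eta$-round.

## B Tools

Let $\mu$ be the uniform measure on indices. For independent indices drawn from $\mu$, put
$$\varepsilon_Q=\Pr\big[(A_{ab}-A_{a'b'})(B_{ab}-B_{a'b'})>0\big].$$
Define $\varepsilon_T$ in the same way with $a'=a$. We call this event *strict agreement*. Accounting for repeated indices gives
$$\tfrac1N\le\varepsilon_Q\le\mathrm{QSI}+\tfrac6N,\qquad \tfrac1N\le\varepsilon_T\le\mathrm{TSI}+\tfrac3N .$$
The left inequalities come from comparing a zero distance with a nonzero one. It therefore suffices to bound $\varepsilon_Q$ and $\varepsilon_T$ from below.

**Lemma 1 (Two Moment Inequalities).**

(a) *If the matrix $M$ has rank at most $r$ and $a,b$ are i.i.d., then $\mathbb E M_{ab}^2\ge(\mathbb E M_{aa})^2/r$. In particular, $\mathbb E(A_{ab}-t)^2\ge t^2/(p+2)$ for all $t$, and likewise for $B$.*

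(b) *If $(U',V')$ is an independent copy of a bounded pair $(U,V)$, then*
$$\mathbb E|U-U'||V-V'|\ge\tfrac12\,\mathbb E|U-U'|\;\mathbb E|V-V'|.$$

*Proof.* For (a), let $\nu$ be the law of $a$. Apply $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\|H\|_F^2$ to $H_{ab}=\sqrt{\nu_a\nu_b}\,M_{ab}$.

For (b), integrating over level sets reduces the claim to indicators. By complementing, assume their means satisfy $\alpha,\beta\le\frac12$. Let $z\ge-\alpha\beta$ be their covariance, and let $\pi=\alpha(1-\alpha)\beta(1-\beta)$. The right side is $2\pi$. The left side is $2[2\pi+z(1-2\alpha)(1-2\beta)+2z^2]\ge2\pi$. ∎

For a set $\Omega$ of indices, its *radius measure* $D$ in $X$ is defined by
$$D([0,z])=\max_{m\in\mathbb R^p}\mu\{a\in\Omega:2\|x_a-m\|^2\le z\}.$$
For an interval $I$, write $\kappa I$ for its concentric dilation by $\kappa$. The next proof differentiates a monotone family of extremal values, as in Struwe's monotonicity trick (Struwe, 1988).

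**Lemma 2 (Centered Shells).** *Let $I=(z_0,z_0+\gamma]$ have $D(I)\ge w>0$. There is a probability measure $\nu\le4\mu/w$ on $\Omega$ with the following property. Let $m=\mathbb E_\nu x_a$ and $s=\mathbb E_{\nu\otimes\nu}A$. Then $s\in3I$, and on the support of $\nu$,*
$$A_{ab}-s=g_a+g_b-2K_{ab},\qquad |g_a|\le\gamma/2, \tag{1}$$
*where $g_a=\|x_a-m\|^2-s/2$ and $K_{ab}=\langle x_a-m,x_b-m\rangle$.*

*Proof.* Let $\chi$ be a $C^1$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi'\le2$. Put
$$\Phi(m,z)=\int_\Omega\chi\Big(\frac{z-2\|x_a-m\|^2}{\gamma}\Big)d\mu(a),\qquad \Xi(z)=\max_m\Phi(m,z).$$
The function $\Xi$ is Lipschitz, and $D([0,z-\gamma])\le\Xi(z)\le D([0,z])$. So $\Xi'(z)\ge w/(2\gamma)$ at some $z\in(z_0,z_0+2\gamma)$.

At a maximizer $m$ for this $z$, we have $\partial_z\Phi=\Xi'(z)$ and $\nabla_m\Phi=0$. Thus the measure $\chi'(\cdot)\,\mu|_\Omega$ has mass at least $w/2$ and mean $m$. Normalize it to obtain $\nu$. On its support, $2\|x_a-m\|^2$ lies in $(z-\gamma,z)\subset3I$, and $s$ is the mean of this quantity. ∎

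## C Universal Lower Bound for QSI

Write $\varepsilon=\varepsilon_Q$ and $c_0=1/2500$.

### C.1 Reduction to One Scale

**Lemma 3.** *Suppose $h\le c/L$ and $\varepsilon\le ch^4/(pq)$, with $c$ sufficiently small. Then there is a set $\Omega$ of mass at least $1/(CL^2)$ such that, after rescaling $X$ and $Y$:*

- *$A,B\le1$ on $\Omega\times\Omega$;*
- *$\mu\{b:A_{ab}\le c_0\}<h$ and $\mu\{b:B_{ab}\le c_0\}<h$ for all $a\in\Omega$.*

*Proof.* Among closed $Y$-balls centered at data points and having mass at least $h$, let $P$ have the least radius. Call its center $o$ and its radius $r_0$. We have $r_0>0$ because $1/N\le\varepsilon<h$. Call a set $Q$ *far* if $\mu(Q)\ge h$ and every value of $B$ on $P\times Q$ exceeds every value on $P\times P$.

*Trimming.* Suppose a far set exists. Rescale $X$ so that $1$ is a median of $A$ on $P\times P$. The median is positive because the diagonal has relative mass at most $\varepsilon/h$. For any far $Q$, the fraction of $P\times Q$ with $A>1$ is at most $2\varepsilon/h^4\le1/100$.

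Hence some point $x_{b_0}$ is within distance $1$ of a subset $P^\circ$ comprising at least $99\%$ of $P$. For each far $Q$, let $Q^\circ$ be its part within $X$-distance $2$ of $x_{b_0}$. Every discarded point is more than $1$ from all of $P^\circ$, so $\mu(Q^\circ)\ge h/2$. We have $A\le16$ on the union of the trimmed sets.

Take two products of trimmed sets such that $B$ is everywhere smaller on the first. Let $A$ and $A'$ be drawn independently from the first and the second. Then
$$\mathbb E(A'-A)_+\le\rho:=256\,\varepsilon/h^4. \tag{2}$$

*A gap that doubles.* Let $\bar A(\cdot,\cdot)$ denote the average of $A$ over a product. Put $v=\bar A(P^\circ,P^\circ)\ge0.4$ and $\Delta(Q)=v-\bar A(P^\circ,Q^\circ)$. Draw $A$ from $P^\circ\times P^\circ$ and $A'$ from $P^\circ\times Q^\circ$. Lemma 1(a) and (2) give
$$\frac{v^2}{16(p+2)}\le\mathbb E|A-v|\le2\,\mathbb E|A-A'|\le2\Delta(Q)+4\rho .$$
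Thus $\Delta(Q)\ge1/(Cp)\ge2\rho$. Expanding around the two centroids shows $2\bar A(P^\circ,Q^\circ)\ge v+\bar A(Q^\circ,Q^\circ)$.

Now let $Q,R$ be far sets such that $B$ is everywhere smaller on $Q\times Q$ than on $P\times R$. By (2), $\bar A(Q^\circ,Q^\circ)\ge\bar A(P^\circ,R^\circ)-\rho$. Consequently
$$\Delta(R)\ge2\Delta(Q)-\rho\ge\tfrac32\Delta(Q). \tag{3}$$

*Few scales.* For as long as possible, let $r_{k+1}$ be least such that $Q_k=\{5r_k<\|y-o\|\le r_{k+1}\}$ has mass at least $h$. These sets are far, and (3) applies to $Q_k,Q_{k+1}$. Since $\Delta\le16$, there are at most $CL$ steps. By minimality, the annuli $Z_k=\{r_k\le\|y-o\|\le5r_k\}$ cover all but $CLh$ of the mass.

A ball of radius $r_k/5$ centered at a data point of $Z_k$ has mass less than $h$. For $k=0$ this follows from the choice of $P$. For $k\ge1$, a ball $Q$ violating the claim would be far, and (3) would apply with $R=Q$, which is impossible.

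Repeat the argument with $X$ and $Y$ exchanged. Some $X$-annulus and some $Y$-annulus intersect in mass at least $1/(CL^2)$. Let $\Omega$ be this intersection, and rescale so that both outer radii are $1/2$. ∎

### C.2 The Bound at One Scale

**Lemma 4.** *There is an absolute $c_1>0$ with the following property. Suppose $A,B\le1$, and for every $a$ the sets $\{b:A_{ab}\le c_0\}$ and $\{b:B_{ab}\le c_0\}$ have mass at most $h'=c_1/L^6$. Then $\varepsilon\ge c/(L^8pq)$.*

*Proof.* We take $c_1\le1/10$ and fix it in Step 6. The other constants do not depend on it.

**Step 1: Ranks.** Sort the $N^2$ ordered pairs by increasing $A$, breaking ties by decreasing $B$. Sort them again by decreasing $B$, breaking ties by increasing $A$. Resolve remaining ties identically. The inversions between the two lists are exactly the strict agreements.

For a random pair, subtract a common independent uniform variable on $(0,1)$ from its two ranks, and divide by $N^2$. This gives uniform variables $u,v$ on $(0,1)$ with
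$$A=\alpha(u),\qquad B=\beta(v),$$
where $\alpha$ is nondecreasing and $\beta$ is nonincreasing. Put $e=|u-v|$.

The total displacement of a permutation is at most twice its number of inversions (Diaconis & Graham, 1977). Hence $\mathbb Ee\le\varepsilon$, and $\Omega=\{a:\mathbb E[e\mid a]\le2\varepsilon\}$ has mass at least $1/2$. For any probability measure $\nu\le4\mu/w$ on $\Omega$,
$$\mathbb E_{\nu\otimes\nu}\,e\le8\varepsilon/w,\qquad\text{and $u$ has density at most $16/w^2$ under $\nu\otimes\nu$.} \tag{4}$$

Let $D$ be the radius measure of $\Omega$ in $X$, and let $F$ be the law of $A$ under $\mu\otimes\mu$. The hypotheses give $D((c_0/2,2])\ge\frac12-h'\ge0.4$.

**Step 2: A stopping rule.** For each dyadic interval $I\subset(0,2]$ with $D(I)>0$, fix a shell from Lemma 2 with $w=D(I)$. Call $I$ *noisy* if $\mathbb E|A-s|\ge8|I|$ in this shell. If $I$ is not noisy, Markov's inequality gives
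$$F(35I)\ge D(I)^2/32. \tag{5}$$

In every shell, $\mathbb E|A-s|\ge\mathbb E(A-s)^2\ge s^2/(p+2)$. So an interval of positive mass that meets $(c_0/2,2]$ is noisy once its length is below $c/p$. The maximal noisy intervals meeting $(c_0/2,2]$ are therefore disjoint, have lengths at least $c/p$, and have total mass at least $0.4$.

There are at most $Cp$ such intervals. Discarding those of mass below a small multiple of $1/p$ leaves $O(L)$ lengths and $O(L)$ dyadic mass classes. By pigeonhole, we can *select* $T$ of them with a common length $\gamma$ and masses at least $w$, where
$$\gamma\ge c/p,\qquad Tw\ge c/L^2 .$$

If $T<20000$, let $n=1$ and regard $\mathbb R$ as a single *block*. Otherwise, partition $\mathbb R$ into $n=\lfloor T/200\rfloor$ consecutive intervals, called blocks, each containing at least $200$ selected intervals. In both cases,
$$nw\ge c/L^2,\qquad n\gamma\le2. \tag{6}$$

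**Step 3: Crossing blocks costs rank.** Let $k(\xi)$ be the index of the block containing $\alpha(\xi)$. Set $G=CL^3$ with $C$ large. For $n>1$, we claim that any $r$ consecutive blocks have
$$F\text{-mass at least }\big(r/(Gn)\big)^2. \tag{7}$$

Let $J$ be the convex hull of their selected intervals, and discard the first and last $36$ of these intervals. At least $128r$ remain. Each is properly contained in a maximal dyadic interval $H$ with $35H\subset J$. Such an $H$ is not noisy, since the selected intervals are maximal noisy ones.

By maximality, $H$ lies within $O(|H|)$ of an endpoint of $J$. So there are $O(1)$ such intervals of each length, and $O(L)$ in all. One has $D(H)\ge crw/L$. Now (5) and (6) give (7).

It follows that for all $\xi,\xi'$,
$$|k(\xi)-k(\xi')|\le1+Gn\sqrt{|\xi-\xi'|}. \tag{8}$$
This is trivial when $n=1$.

**Step 4: A typical shell.** Suppose $n>1$, so $n\ge100$. By (7), every block contains a value of $\alpha$. Let $\omega_i$ be the oscillation of the monotone function $\alpha-\beta$ on $\{\xi:k(\xi)\in\{i,i+1\}\}$. Then $\sum_i\omega_i\le4$.

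By the discrete Hardy–Littlewood maximal inequality, at most $3\sum_i\omega_i/\lambda$ indices are centers of an interval on which $\omega$ averages more than $\lambda$. Take $\lambda=100/n$, and choose $j\in[n/4,n/2]$ outside this exceptional set. Choose a selected interval $I$ with $3I$ inside block $j$. If $n=1$, take $j=1$ and any selected $I$.

Let $\nu$ be the shell of $I$, and let $s$ be its mean value of $A$. **All expectations below use pairs drawn from $\nu\otimes\nu$.** For every $r\ge1$, our choice ensures that on $\{\xi:|k(\xi)-j|\le r\}$,
$$|\alpha-s|\le Cr/n\quad\text{and}\quad\operatorname{osc}\beta\le Cr/n. \tag{9}$$

Let $W=\{\xi:|k(\xi)-j|\le3\}$. Let $B_0$ be $B$ clipped to $[\min_W\beta,\max_W\beta]$, and put $\zeta=B_0-B$ and $t=\mathbb EB_0$.

The kernel $K$ in (1) has zero row means, so $\mathbb E[K(B-t)]=-2\|\mathbb E(x_a-m)y_a^\top\|_F^2\le0$. Hence $\operatorname{Cov}(A,B)\ge-\gamma\,\mathbb E|B-t|$, and so
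$$\operatorname{Cov}(A,B_0)-\mathbb E(A-s)\zeta\ \ge\ -\gamma\,\mathbb E|B_0-t|-\gamma\,\mathbb E|\zeta|. \tag{10}$$

**Step 5: Bounding the two terms.** We first show that, pointwise,
$$(A-s)\zeta\ \ge\ \gamma|\zeta|+c\,n\gamma\,\zeta^2-CG^2e. \tag{11}$$
Suppose $\zeta>0$. The case $\zeta<0$ is symmetric, and $\zeta=0$ is trivial. Then $k(v)=j+r$ with $r\ge4$, and $\zeta\le Cr/n$ by (9).

- If $k(u)\ge j+r/2$, at least $r/4$ full blocks separate $s$ from $A$. So $A-s\ge50r\gamma$, which gives (11).
- Otherwise, (8) shows that $r/4$ and $j-k(u)+1$ are both at most $Gn\sqrt e$. By (9) and (6), each of $\zeta$, $(s-A)_+$ and $\gamma$ is then at most $CG\sqrt e$. Since $n\gamma\le2$, (11) follows again.

Next, let primes denote an independent pair, and put $Z=(A-A')(B_0-B_0')$. We show that
$$\mathbb EZ_+\le CG^2\,\mathbb Ee. \tag{12}$$
At the cost of a factor $2$, restrict to $e'\le e$. If $Z>0$, then $u-u'$ and $v-v'$ have opposite signs, so
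$$|u-u'|+|v-v'|\le e+e'\le2e.$$
Since $B_0\ne B_0'$, the segment between $v$ and $v'$ meets $W$. Hence $u$ and $u'$ are within $3e$ of $W$. With $z=Gn\sqrt e$, (8) and (9) give $Z\le C(1+z)/n^2$.

Given the first pair, (4) and (6) bound the probability of $|u-u'|\le2e$ by $\min(1,z^2)$. Finally, $(1+z)\min(1,z^2)\le2z^2$, which proves (12).

Since $I$ is noisy, Lemma 1(b) and Jensen's inequality give $\mathbb E|Z|\ge4\gamma\,\mathbb E|B_0-t|$. Therefore
$$\operatorname{Cov}(A,B_0)=\mathbb EZ_+-\tfrac12\mathbb E|Z|\le CG^2\,\mathbb Ee-2\gamma\,\mathbb E|B_0-t|. \tag{13}$$

**Step 6: The second dimension.** Substituting (11) and (13) into (10) gives
$$\gamma\,\mathbb E|B_0-t|+c\,n\gamma\,\mathbb E\zeta^2\le CG^2\,\mathbb Ee.$$
By (9), $|B_0-t|\le C/n$. Using Lemma 1(a) and (4), we obtain
$$\frac{n\gamma\,t^2}{q+2}\le n\gamma\,\mathbb E(B-t)^2\le\frac{CG^2\varepsilon}{w}. \tag{14}$$

It remains to check that $t\ge c_0/2$ when $c_1$ is small.

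- If $n=1$, then $B_0=B$, and $B\le c_0$ has probability at most $4h'/w\le1/2$.
- If $n>1$, then by (7) the ranks above $W$ have measure at least $1/(9G^2)>h'$. Thus $\beta>c_0$ on $W$.

So (14) yields $\varepsilon\ge c\,(nw)\gamma/(G^2q)\ge c/(L^8pq)$. ∎

### C.3 Proof of Theorem 2

Take $h=c/L^8$ with $c$ small. If $\varepsilon$ violates the hypothesis of Lemma 3, then $\varepsilon\ge c/(pqL^{32})$ and we are done.

Otherwise, restrict the dataset to the set $\Omega$ of that lemma. The mass bound becomes $CL^2h\le c_1/L^6$, and the probability of strict agreement is at most $CL^8\varepsilon$. Lemma 4 now gives $\varepsilon\ge c/(pqL^{16})$. ∎

## D Lower Bounds for TSI

### D.1 Round Representations

Center and rescale both representations, and let $K,H$ be their Gram matrices. Put
$$Z=(K_{ab}-K_{a'b'})(H_{ab}-H_{a'b'}),$$
with $a'=a$ for TSI. The two copies of $(K,H)$ are i.i.d. and centered, conditionally on $a$ in the case of TSI. Hence
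$$\mathbb EZ=2\|\mathbb E\,x_ay_a^\top\|_F^2\ge0,\qquad \mathbb EZ^2\ge2\,\mathbb E(K_{ab}H_{ab})^2\ge\frac{2(1-\eta)^4}{pq}.$$
The last step is Lemma 1(a), since the entrywise product of $K$ and $H$ has rank at most $pq$. As $|Z|\le4$, we get $\mathbb EZ_+\ge\frac12\mathbb E|Z|\ge(1-\eta)^4/(4pq)$.

If $Z>2\eta$, both of its factors exceed $\eta$ in absolute value. Each difference of squared distances is within $2\eta$ of $-2$ times the corresponding factor, so the comparison agrees strictly. Thus $\mathbb EZ_+\le2\eta+4\varepsilon$, where $\varepsilon$ is $\varepsilon_T$ or $\varepsilon_Q$. This gives $\varepsilon\ge1/(16pq)-\eta$. ∎

### D.2 Arbitrary Representations

Assume $p\le q$. Let $h=c/p^3$ with $c$ small, and $\gamma=1/\lceil Cpq\rceil$ with $C$ large. Put $w=h\gamma$. We derive a contradiction from $\varepsilon_T\le cw^3/(pq)$, with $c$ small. This suffices, since $w^3/(pq)\ge c(pq)^{-9}$.

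**Step 1: No scale is heavy.** We claim that every radius measure, in either representation, gives mass less than $h$ to every interval $(z,2z]$.

Suppose this fails in $X$. The argument for $Y$ is the same. Rescale so that $z=1$. Lemma 2, applied to a subinterval of length $\gamma$, gives a shell $\nu\le4\mu/w$ with $s\in(1/2,3)$. Its atoms have mass at most $4\varepsilon_T/w<1/4$.

Let $t>0$ be least such that some $Y$-ball $P$ of radius $\sqrt t$, centered at a data point, has $\nu(P)\ge1/4$. Put $\Psi=B/(B+t)$. The kernel $1-\Psi$ is positive semidefinite, being a mixture of Gaussian kernels. Draw $a,b,b'$ independently from $\nu$, and let
$$Z=(A_{ab}-A_{ab'})(\Psi_{ab}-\Psi_{ab'}).$$
By (1), $\mathbb EZ=2\,\mathbb E[(g_b-2K_{ab})\Psi_{ab}]\ge-\gamma$. Since $|Z|\le C$, it follows that
$$\mathbb EZ^2\le C(\gamma+\varepsilon_T/w^3). \tag{15}$$

For fixed $b'$, the matrix
$$M_{ab}=(A_{ab}-A_{ab'})\frac{B_{ab}-B_{ab'}}{t+B_{ab'}}$$
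has rank at most $(p+1)(q+1)$ and diagonal $A_{ab'}\Psi_{ab'}$. For $a,b\in P$ we have $|Z|\ge|M_{ab}|/5$.

Fix $a$ in the shell. The variable $A_{ab'}$ has mean at least $s-\gamma/2$ and is at most $2(s+\gamma)$. So it exceeds $s/10$ with probability at least $2/5$. By the choice of $t$, we have $\Psi_{ab'}\ge1/2$ with probability at least $3/4$. Hence $\mathbb E_{b'}M_{aa}\ge c$.

Apply Lemma 1(a) to $\nu$ conditioned on $P$, and average over $b'$. This gives $\mathbb EZ^2\ge c/(pq)$, contradicting (15).

**Step 2: The radii are spread out.** Take a set $\Omega$ of mass $\lambda\ge1/4$ and its radius measure $D$ in either representation. Masses in this paragraph are taken within $\Omega$. Let a smallest ball of mass at least $2\lambda/3$ have center $o$ and radius $r>0$.

For $R\ge3r$, a heaviest ball of radius $R/3$ meets this ball, so it lies within distance $R$ of $o$. By Step 1, the annulus about $o$ with radii $R$ and $2R$ therefore has mass at most $D((2R^2/9,8R^2])\le6h$. Step 1 also bounds the mass within $3r$ of $o$ by $2\lambda/3+5h$. Deleting that part leaves mass at least $\lambda/4$.

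Do this first in $X$, starting from all indices, and then in $Y$. Move both centers to the origin. We obtain a set of mass at least $1/16$ in which every annulus of ratio $2$ about the origin has mass $O(h)$, in both representations.

**Step 3: Too many nearly obtuse vectors.** Put $k=4p+1$, and sample $n=2k+2$ points independently from this set. Some triplet agrees strictly with probability at most $Cn^3\varepsilon_T$. Some two norms in the same representation are within a factor $n$ with probability at most $Cn^2h\log n$. By our choice of constants, some sample avoids both events.

Order this sample by decreasing $X$-norm. No three of its points have decreasing $Y$-norm, since the smallest would anchor a strict agreement. By the Erdős–Szekeres theorem, some $k+1$ points have increasing $Y$-norm. Label them $1,\dots,k+1$.

For $i<j\le k$, the point $y_i$ is closer to $y_j$ than to $y_{k+1}$. Hence $\|x_i-x_j\|\ge\|x_i-x_{k+1}\|$, which gives
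$$\frac{\langle x_i,x_j\rangle}{\|x_i\|\|x_j\|}\le\frac{\|x_j\|}{2\|x_i\|}+\frac{\|x_{k+1}\|}{\|x_j\|}\le\frac1k .$$

Consider the Gram matrix of these $k$ directions. Its positive entries sum to at most $2k$, and the sum of all its entries is nonnegative. So the absolute values of its entries, and hence their squares, sum to at most $4k$. By Lemma 1(a), its rank is at least $k/4>p$, a contradiction. ∎
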